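# A Tight Logarithmic Law for Wave Routing Through Learned Resistances on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Oscillatory graph networks such as STORM learn edge resistances in order to steer information between distant nodes. We determine how many such connections one set of resistances can carry at once. We pair the $n$ nodes of a bounded-degree graph at random and measure the average share of a node's squared sensitivity that comes from its partner after $t$ steps. For linear propagation with fixed resistances, this share is $O(\log(t\log n)/\log n)$ with high probability. The bound allows signed and asymmetric resistances, unstable dynamics, and any number of channels with shared node-wise weights. We prove that it is tight on every bounded-degree expander for all $t\ge(\log n)^{34}$. There, one undamped channel with suitably chosen nonnegative resistances delivers the inputs of $\Omega(n\min\{1,\log t/\log n\})$ nodes to their partners almost intact. For $t\le n$, this is a factor $\log t$ more than node-disjoint paths allow. With $k$ successive sets of resistances, the optimal share is $\Theta(\min\{1,k\log t/\log n\})$. Fixed resistances thus need $n^{\Omega(1)}$ steps to reach a constant share, while on strong regular expanders, resistances that change in time connect all pairs exactly in $O(\log n)$ steps.

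## 1 Introduction

Message passing tends to lose information over long distances, a failure usually diagnosed through the sensitivity of one node to another [2, 5]. Oscillatory architectures address it by replacing diffusion with a wave equation [12, 14, 15]. STORM, introduced by Gravina et al. [9], applies this idea to temporal graphs and learns a resistance on each edge. The resistances are either *fixed* throughout a layer or *adaptive*, that is, recomputed at each step. In the ablations of [9], the adaptive variant can help on the harder long-range configurations.

The analysis in [9] shows that the sensitivity matrix of the undamped wave does not decay, and it bounds individual entries from above. Neither statement says whether sensitivity can be placed where a task needs it. Many connections must share the same edges, and it is not clear how many one medium can support.

In this work, we answer this question up to constant factors on expanders. We treat the resistances as free parameters, which may depend on the graph and the task but not on the transmitted signal.

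Our contributions are as follows. **(i)** On every bounded-degree graph, we bound the share of sensitivity that a time-invariant linear layer can direct to randomly assigned partners. No stability assumption is needed. **(ii)** On every bounded-degree expander, and for $t\ge(\log n)^{34}$, we attain this bound with a single conservative channel. **(iii)** We extend the law to $k$ sets of resistances, and obtain an exponential separation between fixed and adaptive resistances on strong regular expanders.

## 2 Routing with STORM

This section defines the task and the models. Appendix A discusses earlier work.

### 2.1 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with an even number $n$ of nodes and maximum degree at most $\Delta$, where $\Delta\geq2$. It is an *$h$-expander* if at least $h|S|$ edges leave every set $S$ with $|S|\le n/2$. A *pairing* $\sigma$ is an involution of $\mathcal V$ without fixed points. Partners need not be adjacent, and a random pairing is always uniform. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

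Let $J_{uv}$ be the Jacobian block of the output at $u$ with respect to the input at $v$. We define the *score*
$$
\operatorname{sc}(J,\sigma)=\frac1n\sum_{u\in\mathcal V}\frac{\|J_{u,\sigma(u)}\|_F^2}{\sum_{v}\|J_{uv}\|_F^2}\in[0,1],
\tag{1}
$$
with $0/0=0$. The summand is a squared version of the influence distribution of [18]. For a linear model with independent scalar inputs of equal variance and scalar outputs, it is the squared correlation between the output at $u$ and the input at $\sigma(u)$. Rescaling outputs does not change the score.

### 2.2 Fixed and Adaptive Resistances

A STORM layer [9, Eq. (3)] iterates
$$
V_{s+1}=V_s-\epsilon\big(LH_sW+D\odot V_s-F\big),\qquad H_{s+1}=H_s+\epsilon V_{s+1}.
\tag{2}
$$
Here $D$ is the damping, $F$ is the forcing, and $L$ is the Laplacian with edge weights $a_{uv}$. Following [9], we call these weights resistances. We prove the limitation for two broad classes of layers and give the construction in a narrow one.

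**Stationary layers.** A stationary layer of state size $w$ has Jacobian $J=CA^tB$. The matrix $A$ has arbitrary $w\times w$ blocks on the diagonal and on the edges, and $B,C$ are block diagonal with blocks of size at most $w\times w$. This covers (2) with fixed resistances, node-dependent constant damping and linear one-hop forcing. It also covers the linearization of the nonlinear layer at a steady state where it is differentiable.

**Shared-weight layers.** A shared-weight layer has $J_{uv}=\sum_{i=0}^t(L^i)_{uv}C_i$. Here $L$ is any real matrix supported on the diagonal and the edges, and the matrices $C_i$ have any size. This covers (2) at any width when the damping is constant, the forcing is linear and node-wise, and both are shared by all nodes.

**Pure waves.** A pure wave has one channel, $W=1$, $D=F=0$, $V_0=0$, and symmetric nonnegative resistances. After rescaling the resistances we may take $\epsilon=1$. Solving (2) gives
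$$
J=\frac{\partial H_t}{\partial H_0}=f_t(L),\qquad
f_t(\lambda)=\frac{\cos\big((2t+1)\arcsin(\sqrt\lambda/2)\big)}{\sqrt{1-\lambda/4}}\quad(0\le\lambda<4).
\tag{3}
$$
The function $f_t$ is a polynomial of degree $t$, so pure waves belong to both classes above.

**Changing the resistances.** A *$k$-phase wave* runs $k$ pure waves in succession, each for $t$ steps with its own resistances. Between phases, one step with $L=0$ and $D=1/\epsilon$ sets the velocity to zero and leaves $H$ unchanged. Its Jacobian is $f_t(L_k)\cdots f_t(L_1)$. An *adaptive wave* is a pure wave whose resistances may be chosen anew at every step.

## 3 Theoretical Analysis

We first bound the score, then attain the bound, and finally let the resistances change. The proofs are in Appendix C.

### 3.1 An Upper Bound on the Score

The limitation depends only on the number of parameters and on the degree with which they enter the Jacobian.

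**Theorem 3.1 (Polynomial models).** *Let $J(\vartheta)$ be a family of Jacobians indexed by a subset of $\mathbb R^p$. Suppose that each $\|J_{uv}(\vartheta)\|_F^2$ is a polynomial in $\vartheta$ of degree at most $\kappa$, where $p,\kappa\ge1$. If $n$ exceeds an absolute constant, then with probability at least $1-e^{-n}$ a random pairing satisfies*
$$
\sup_\vartheta\ \operatorname{sc}(J(\vartheta),\sigma)\le\frac{24\,p\log(200\,\kappa\log n)+14\,n}{n\log n}.
$$

**Corollary 3.2 (Fixed resistances).** *There is an absolute constant $C$ with the following property. Fix a sufficiently large graph of maximum degree at most $\Delta$, and fix $t,w\geq1$. Each statement below holds with probability at least $1-e^{-n}$ over $\sigma$.*

*(a) Every stationary layer of state size $w$ has score at most $C\Delta w^2\log(t\log n)/\log n$.*

*(b) Every shared-weight layer, of any width, has score at most $C\Delta\log(t\log n)/\log n$.*

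The parameters are chosen after $\sigma$ is revealed, and they may have any magnitude and precision. Reaching score $\gamma$ with a shared-weight layer therefore takes at least $n^{\gamma/(C\Delta)}/\log n$ steps, even when the diameter is $O(\log n)$.

### 3.2 A Matching Construction

One might expect the factor $\log t$ to be an artifact of counting. In expectation, only $O(\sqrt n)$ pairs of a random pairing lie within distance $\frac12\log_\Delta n$. Giving each pair its own node-disjoint path therefore serves only $O(n/\log n)$ pairs. Waves do better, by exactly this factor.

**Theorem 3.3 (Multiplexing).** *Fix $\Delta$, $h>0$ and $\eta\in(0,1)$. There are constants $R_0,c,n_0>0$ with the following property. Let $\mathcal G$ be an $h$-expander with $n\ge n_0$ nodes and maximum degree at most $\Delta$. Let $\sigma$ be any pairing in which at least half of the pairs are at distance greater than $R_0$, and let $t\ge(\log n)^{34}$. Then some pure wave with fixed resistances satisfies*
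$$
\big\|e_u^\top f_t(L)-e_{\sigma(u)}^\top\big\|\le\eta
\qquad\text{for at least}\qquad c\,n\min\Big\{1,\frac{\log t}{\log n}\Big\}\ \text{ nodes }u.
$$
*Moreover, $\|f_s(L)\|\le1+1/\log n$ for all $s\ge0$.*

The construction has three steps.

**Step 1: Resonators.** We select linearly many constant-size trees, each with a mode concentrated on one leaf. We attach them by weak edges to a large subgraph, the *backbone*, which is still an expander.

**Step 2: Tunneling.** We tune the resonators to frequencies inside the spectral gap of the backbone. Two resonators at distance $r$ then have an effective coupling of relative size at least $e^{-O(r)}$. A horizon $t$ permits hops of length $r\asymp\log t$, so for $t\le n$ a pair needs only $O(\log n/\log t)$ private resonators as relays.

**Step 3: Sharing the backbone.** We tune the relays of each pair to form one collective mode, which mediates a swap between the two partners. Random carrier frequencies keep the crosstalk between pairs small.

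Symmetric diffusion cannot produce such entries. By [8, Theorem 1.1], every product of pairwise averagings along edges has $(u,v)$ entry at most $1/(\operatorname{dist}(u,v)+1)$. The Lie–Trotter formula extends this bound to $e^{-sL}$ for all symmetric nonnegative resistances.

### 3.3 From Fixed to Adaptive Resistances

The two bounds also determine the value of each additional set of resistances.

**Theorem 3.4 (The logarithmic law).** *Let $\mathcal G$ be a sufficiently large $h$-expander of maximum degree at most $\Delta$. Fix $k\ge1$ and $t\ge(\log n)^{34}$. With probability $1-O(1/n)$ over $\sigma$, the supremum of the score over $k$-phase waves is*
$$
\Theta\Big(\min\Big\{1,\frac{k\log t}{\log n}\Big\}\Big).
$$
*All constants depend only on $\Delta$ and $h$.*

Running longer thus helps only logarithmically, while changing the resistances helps linearly. At the fully adaptive end, the wave can execute classical routing schemes. Let $\operatorname{rt}(\mathcal G)$ be the number of rounds needed to realize every permutation, when one round swaps the endpoints of the edges of a matching.

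**Proposition 3.5 (Adaptive resistances).** *On a connected graph, for every pairing $\sigma$, some adaptive wave has Jacobian exactly equal to the permutation matrix of $\sigma$ after $2\operatorname{rt}(\mathcal G)$ steps.*

Regular bounded-degree expanders have $\operatorname{rt}(\mathcal G)=O(\log^2n)$ [1]. This improves to $O(\log n)$ if the degree $\Delta$ is a sufficiently large constant and all nontrivial adjacency eigenvalues have modulus below $\Delta/72$ [10, Theorem 1.1]. On these strong expanders, adaptive resistances reach score $1$ in $O(\log n)$ steps. For almost every pairing, shared-weight layers with fixed resistances need $n^{\Omega(1)}$ steps to reach any constant score.

## 4 Conclusions

On a bounded-degree expander and beyond a polylogarithmic horizon, fixed resistances in a linear wave layer can connect a $\Theta(\min\{1,\log t/\log n\})$ fraction of randomly assigned pairs. One stable conservative channel achieves this order. Negative or asymmetric resistances, instability, and additional shared-weight channels improve it by at most a constant factor. Changing the resistances in time removes the obstruction.

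The optimal dependence on $\Delta$ and the behavior for $\log n\lesssim t<(\log n)^{34}$ remain open.

## A Related Work

**Long-range propagation.** The sensitivity analyses in [5, 9, 14, 15] concern a single Jacobian block, a single source, or the Jacobian norm. We ask how many prescribed blocks can dominate their rows simultaneously, after optimizing the weights. In graph signal processing, [13] gives conditions for implementing a linear operator with a given shift, and [11] gives a necessary condition on the edge set for exact projections with a designed shift. Our bound concerns approximate and partial implementation, and it has a matching construction. We know of no earlier proof of either direction of Theorem 3.4.

**State transfer.** Resonant transfer through a shared mode, and the separation of users by frequency, are known ideas in quantum communication [17, 4]. The closest construction is that of Chudzicki and Strauch [4], for hypercubes and complete graphs with tunable on-site frequencies. We use both ideas. What we add is the chain of tunneling relays, which works on any bounded-degree expander with Laplacian weights alone and produces the factor $\log t$. Yuan et al. [19] show that time independence does not slow a single free-particle transfer on lattices with power-law hopping. In our setting, it costs an exponential factor when many transfers run at once.

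**Tools.** Theorem 3.1 combines Dudley's random separation argument [6] with Warren's bound [16, 7]. Lemma B.2 uses standard expander pruning, as in [3]. The routing bounds that accompany Proposition 3.5 are due to [1, 10].

## B Resonators, Backbone, and Relay Chains

Throughout this appendix and Appendix C.3, we assume the hypotheses of Theorem 3.3. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\Delta,h,\eta$, and $n$ is sufficiently large. Put $m=\lceil33/\eta^2\rceil$.

**Lemma B.1 (Resonators).** *Let $Z$ be a tree on $m$ nodes with a leaf $x$. There are positive edge weights whose Laplacian $L_x$ has $1$ as a simple eigenvalue and all other eigenvalues in $\{0\}\cup[4,O(1)]$. A unit eigenvector $\phi_x$ for the eigenvalue $1$ satisfies $\|\phi_x-e_x\|\le\eta/4$, and all its entries have modulus at least a positive constant.*

*Proof.* Give the edge at $x$ weight $1$ and all other edges weight $a$, and let $a\to\infty$. Since $Z-x$ is connected, the third smallest eigenvalue tends to infinity. The unit vector
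$$\phi^*=\frac{me_x-\mathbf 1}{\sqrt{m(m-1)}}$$
is orthogonal to $\mathbf 1$ and has Rayleigh quotient $m/(m-1)$. Hence the second eigenvalue is positive and stays bounded.

Every limit point of the second unit eigenvector is therefore orthogonal to $\mathbf 1$ and constant on $Z-x$, so it equals $\pm\phi^*$. The vector $\phi^*$ has no zero entry, and $\|\phi^*-e_x\|\le\sqrt{2/m}<\eta/4$. Fix a large $a$ and divide all weights by the second eigenvalue. The constants are uniform because there are finitely many trees on $m$ nodes. ∎

**Lemma B.2 (Backbone).** *There are a family $\mathcal P$ of $\Omega(n)$ pairs of $\sigma$ and a set $U$ with $|U|\ge n/2$ such that the following hold. We call the endpoints of the pairs in $\mathcal P$ sites.*

1. *Each site $x$ is a leaf of an $m$-node subtree $Z_x$ of $\mathcal G$. These trees are disjoint from one another and from $U$.*
2. *Each site $x$ has an edge $q_x\bar x$ with $q_x\in Z_x$ and $\bar x\in U$. The ports $\bar x$ are distinct.*
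3. *The unweighted Laplacian $L_U$ of $\mathcal G[U]$ has second eigenvalue $\Omega(1)$.*

*Proof.* For any node $x$, the graph $\mathcal G-x$ has at most $\Delta$ components, each adjacent to $x$. One has at least $m$ nodes, so a tree $Z_x$ with leaf $x$ exists.

Set $R=\lceil8\Delta m/h\rceil$ and $R_0=2(m+R)$. For a small constant $c_1$, greedily choose a family $\mathcal P_0$ of $\lfloor c_1n\rfloor$ pairs whose endpoints are all at mutual distance greater than $R_0$. This is possible because there are at least $n/4$ eligible pairs, and each choice excludes at most $2\Delta^{R_0+1}$ of them. The balls of radius $m+R$ around the chosen endpoints are disjoint. Let $X$ be the union of their trees, so that $|X|=2m|\mathcal P_0|$.

Write $e(\cdot,\cdot)$ for the number of edges between two sets. Let $Y\subseteq\mathcal V\setminus X$ be a largest set with
$$|Y|\le n/2,\qquad e\big(Y,\mathcal V\setminus(X\cup Y)\big)\le h|Y|/2.$$
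Expansion gives $h|Y|\le h|Y|/2+\Delta|X|$, so $|Y|\le2\Delta|X|/h$. Take $c_1$ small enough that $|X\cup Y|\le hn/(8\Delta)\le n/8$, and put $U_0=\mathcal V\setminus(X\cup Y)$.

Consider a nonempty $S\subseteq U_0$ with $|S|\le|U_0|/2$. If $|S|+|Y|\le n/2$, the maximality of $Y$ gives $e(S,U_0\setminus S)>h|S|/2$. Otherwise $|S|\ge n/4$, and
$$e(S,U_0\setminus S)\ge h|S|-\Delta|X\cup Y|\ge h|S|/2.$$
By Cheeger's inequality, $\mathcal G[U_0]$ has spectral gap $\Omega(1)$.

For each endpoint $x$, take a shortest path from $Z_x$ to $U_0$. If it is longer than $R$, its first $R$ nodes outside $Z_x$ lie in the ball around $x$ and belong to $Y$. This happens for at most $|Y|/R\le|\mathcal P_0|/2$ endpoints. Discard their pairs to obtain $\mathcal P$. The remaining paths are disjoint and have length at most $R$. Let $q_x\bar x$ be the first edge of the path for $x$. Form $U$ by adding to $U_0$ all nodes of these paths except the nodes $q_x$.

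It remains to check the gap. Let $g$ be a function on $U$, shifted to have mean zero on $U_0$. If an added node $v$ lies on a path ending at $v_0\in U_0$, then $g(v)^2$ is at most $2g(v_0)^2$ plus $2R$ times the Dirichlet energy of $g$ on that path. Summing gives
$$\sum_Ug^2\le(1+2R)\sum_{U_0}g^2+2R^2\,g^\top L_Ug=O(g^\top L_Ug).\qquad∎$$

Split $\mathcal P$ into two nearly equal parts. The pairs in the first part form the set $\mathcal T$ of *terminal pairs*. The endpoints of the pairs in the second part are the *relays*. Both collections have size $\Omega(n)$.

Let $P=I-L_U/(2\Delta)$. This matrix is symmetric, positive semidefinite and stochastic. For some constant $\rho\in[1/2,1)$ and all $r\geq1$,
$$
\big\|P^r-\mathbf 1\mathbf 1^\top/|U|\big\|\le\rho^r.
\tag{4}
$$
An entry of $P^r$ is nonzero exactly when its two nodes are within distance $r$ in $\mathcal G[U]$, and it is then at least $(2\Delta)^{-r}$.

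An *$r$-chain* is a sequence $(u,y_1,\dots,y_l,v)$ of distinct sites, where $\{u,v\}\in\mathcal T$, $l\ge1$, and the $y_i$ are relays. Consecutive ports must be within distance $r$ in $\mathcal G[U]$.

**Lemma B.3 (Relay chains).** *There is a constant $r_0$ with the following property. Let $r_0\le r\le\log n$, and let $\mathcal T'\subseteq\mathcal T$ satisfy $|\mathcal T'|\ge|\mathcal T|/2$. Then there are $\Omega(nr/\log n)$ site-disjoint $r$-chains with terminal pairs in $\mathcal T'$, each with $O(\log n/r)$ relays.*

*Proof.* It suffices to find one more such chain whenever at least half of $\mathcal T'$ and half of the relays are unused. Let $S$ be the set of ports of unused relays, let $\alpha=|S|/|U|=\Omega(1)$, and let $\xi_0=\mathbf 1_S/\sqrt{|S|}$. By (4), the principal submatrix $Q$ of $P^r$ on $S$ has the form
$$Q=\alpha\,\xi_0\xi_0^\top+E,\qquad\|E\|\le\rho^r.$$

For large $r_0$, the top eigenvalue of $Q$ is at least $\alpha/2\ge\rho^{r/2}$, and all others have modulus at most $\rho^r$. Let $\xi$ be a top unit eigenvector. The eigenvalue equation shows that its component orthogonal to $\xi_0$ has norm at most $2\rho^r/\alpha$. We may thus assume $\|\xi-\xi_0\|\le1/4$. Consequently $\xi\ge1/(2\sqrt{|S|})$ on a set $S'\subseteq S$ with $|S'|\ge3|S|/4$. For $a,b\in S'$,
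$$
(Q^j)_{ab}\ge\frac{\rho^{rj/2}}{4n}-\rho^{rj},
$$
which is positive for some $j=O(\log n/r)$. After erasing loops, any two ports of $S'$ are therefore joined by a sequence of $O(\log n/r)$ distinct ports of $S$, with hops of length at most $r$.

Let $S''$ be the set of nodes of $U$ at distance greater than $r$ from $S'$. Then $\mathbf 1_{S''}^\top P^r\mathbf 1_{S'}=0$, so (4) gives
$$|S''|\le\rho^{2r}|U|^2/|S'|<|\mathcal T|/4$$
for large $r_0$. At least $|\mathcal T|/4$ pairs of $\mathcal T'$ are unused, and their ports are distinct. One of them has neither port in $S''$. Joining its two ports through $S'$ gives the new chain. ∎

Fix a constant $\Lambda$ with $\Lambda(1-\rho)\ge4$ and $\Lambda/(\Lambda-2)\le\rho^{-1/2}$. The weighted Laplacian $K_U=\Lambda(I-P)$ has spectrum in $\{0\}\cup[4,\Lambda]$. For $\omega\in[1,2]$, put $\Gamma_\omega=(K_U-\omega)^{-1}$. Then $\|\Gamma_\omega\|\le1$.

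**Lemma B.4 (Tunneling).** *For $\omega\in[1,2]$, $r<\log_2|U|$ and $a,b\in U$,*
$$\Gamma_\omega(a,b)\ge\Lambda^{-1}(P^r)_{ab}-4n^{-1/2}.$$

*Proof.* Let $z=\Lambda/(\Lambda-\omega)\in[1,\rho^{-1/2}]$, and let $j$ be the least integer with $\rho^j\le1/|U|$. Then $j>r$ and $z^j\le\sqrt{2|U|}$. Since $K_U-\omega=(\Lambda-\omega)(I-zP)$,
$$
\Gamma_\omega=\frac1{\Lambda-\omega}\sum_{i<j}z^iP^i+z^jP^j\Gamma_\omega .
$$
The first term is entrywise at least $P^r/\Lambda$. Decomposing along $\mathbf 1$ and its orthogonal complement shows that each entry of $P^j\Gamma_\omega$ has modulus at most $1/|U|+\rho^j\le2/|U|$. The second term thus has entries of modulus at most $2\sqrt{2/|U|}\le4n^{-1/2}$. ∎

## C Proofs of the Theoretical Statements

### C.1 Proof of Theorem 3.1

We use the following form of Warren's theorem [16, 7]: if $k\ge p$, then $k$ polynomials of degree at most $\kappa$ in $p$ real variables realize at most $(8e\kappa k/p)^p$ sign vectors in $\{-1,0,1\}^k$.

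**A small net.** Let $E_u(\vartheta)=(\|J_{uv}(\vartheta)\|_F^2)_{v\in\mathcal V}$. Let $\widehat E_u$ be its Euclidean normalization, with $\widehat 0=0$. The $u$-th summand in (1) is at most $(\widehat E_u)_{\sigma(u)}$. Define
$$
\operatorname{d}(\vartheta,\vartheta')=\frac1n\sum_u\|\widehat E_u(\vartheta)-\widehat E_u(\vartheta')\|,\qquad \varepsilon=\frac1{\log n}.
$$

A random *test* chooses a uniform node $u$ and a standard Gaussian vector $g$, and returns the sign of the polynomial $\langle g,E_u(\vartheta)\rangle$. A Gaussian hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. If exactly one vector is zero, the signs differ almost surely. Hence a test distinguishes $\vartheta$ from $\vartheta'$ with probability at least $\operatorname{d}(\vartheta,\vartheta')/4$.

Consider $N$ points at mutual distance at least $\varepsilon$, and suppose that $x=(\log N)/p\ge1$. Take $k=\lceil8px/\varepsilon\rceil\le9px/\varepsilon$ independent tests. They fail to distinguish some two of the points with probability at most $\binom N2e^{-k\varepsilon/4}<1$. Some choice of tests therefore yields $N$ distinct sign vectors, and Warren's bound gives $e^x\le200\kappa x/\varepsilon$. Since $x\le e^{x/2}$,
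$$
\log N\le2p\log(200\kappa/\varepsilon).
\tag{5}
$$
This also holds when $x<1$. Fix a maximal $\varepsilon$-separated set. It does not depend on $\sigma$, its size $N$ satisfies (5), and every parameter is within $\varepsilon$ of it.

**A union bound.** For a net point, call $\{u,v\}$ *heavy* if $(\widehat E_u)_v$ or $(\widehat E_v)_u$ exceeds $n^{-1/4}$. There are at most $n^{3/2}$ heavy pairs. Put $s=\lceil3(\log N+n)/\log n\rceil$.

If $s\le n/4$, any $s$ given pairs all belong to $\sigma$ with probability at most $(2/n)^s$. For large $n$, the probability that $\sigma$ contains $s$ heavy pairs is then at most
$$
\Big(\frac{en^{3/2}}s\Big)^s\Big(\frac2n\Big)^s\le n^{-s/3}\le\frac{e^{-n}}N .
$$
With probability at least $1-e^{-n}$, this occurs at no net point. Every $\vartheta$ then has score at most $4s/n+n^{-1/4}+\varepsilon$. The same bound is trivial when $s>n/4$. Substituting (5) proves the theorem. ∎

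### C.2 Proof of Corollary 3.2

For (a), take the entries of $A,B,C$ as parameters. Then $p\le(\Delta+3)w^2n$ and $\kappa=2(t+2)$.

For (b), write
$$\|J_{uv}\|_F^2=\sum_{i,j\le t}(L^i)_{uv}(L^j)_{uv}\langle C_i,C_j\rangle.$$
The score depends only on the entries of $L$ and the inner products $\langle C_i,C_j\rangle$, which we take as parameters. Then $p\le(\Delta+1)n+(t+1)^2$ and $\kappa=2t+1$, whatever the width. If $t+1\le\sqrt n$, apply Theorem 3.1. Otherwise the claimed bound exceeds $1$ for a suitable $C$. ∎

### C.3 Proof of Theorem 3.3

We prove slightly more, for use in Appendix C.4. Given any $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge|\mathcal T|/2$, we serve pairs from $\mathcal T'$ in both directions. The endpoints of all other pairs of $\mathcal T$ are left *isolated*, meaning that all their edges have weight zero.

**Step 1: Scales.** Set
$$
M=\min\{t^{1/34},n^{1/10}\},\qquad r=\Big\lfloor\frac{\log M}{2\log(2\Delta)}\Big\rfloor,\qquad\delta=M^{-13},\qquad\tau=M^{33},\qquad\mu=(\tau/t)^2 .
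$$
Then $M\ge\log n$ and $\mu\le M^{-2}$. Lemma B.3 provides $\Omega(n\min\{1,\log t/\log n\})$ disjoint $r$-chains. Since $r\to\infty$ with $n$, each has at most $M$ sites. As $(2\Delta)^{-r}\ge M^{-1/2}$, Lemma B.4 gives, for all $\omega\in[1,2]$,
$$
\Gamma_\omega(\bar x,\bar y)\ge
\begin{cases}
-4M^{-5}&\text{for all sites }x,y,\\
2/M&\text{for consecutive sites of a chain.}
\end{cases}
\tag{6}
$$

We will take $L=\mu K$, where $K$ is a Laplacian with nonnegative weights and $\|K\|=O(1)$. By (3), $\|f_s(L)\|\le1+O(M^{-2})\le1+1/\log n$ for all $s$. Moreover,
$$
f_t(L)=\cos\Theta(K)+O(M^{-2}),\qquad \Theta(\lambda)=(2t+1)\arcsin(\sqrt{\mu\lambda}/2).
\tag{7}
$$
On $[1/2,3]$ we have $\Theta'\asymp\tau$ and $\Theta''=O(\tau)$. For $\lambda\in[1/2,3]$ and $\lambda'\in[0,\|K\|]$,
$$|\Theta(\lambda')-\Theta(\lambda)|=O\big(\tau|\sqrt{\lambda'}-\sqrt\lambda|\big)=O(\tau|\lambda'-\lambda|).$$
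The spectral theorem now gives, for such $\lambda$ and every vector $\psi$,
$$
\big\|\cos\Theta(K)\psi-\cos\Theta(\lambda)\psi\big\|=O\big(\tau\|(K-\lambda)\psi\|\big).
\tag{8}
$$

**Step 2: Carrier frequencies.** The points $\omega\in[1,2]$ with $\Theta(\omega)\in2\pi\mathbb Z$ are $O(1/\tau)$-dense. Choose at least $M^{17}/3$ of them at mutual distance at least $M^{-17}$. Give each chain one of these carriers, independently and uniformly, and write $\omega_x$ for the carrier of the chain containing $x$.

The *crosstalk* of a chain $\mathcal C$ with carrier $\omega$ is
$$
\sum_{x\in\mathcal C}\ \sum_{y\notin\mathcal C:\ \omega_y=\omega}\Gamma_\omega(\bar y,\bar x)^2 .
\tag{9}
$$
The ports are distinct and the columns of $\Gamma_\omega$ have norm at most $1$. Conditional on $\omega$, the expectation of (9) is therefore at most $3M^{-16}$. By Markov's inequality, some assignment gives at least half of the chains crosstalk at most $6M^{-16}$. Fix this assignment and discard the other chains, which only decreases crosstalk. From now on, all sites belong to retained chains.

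**Step 3: A model for one chain.** Fix a chain $(u,y_1,\dots,y_l,v)$ with carrier $\omega$. Define $\zeta$ by
$$
\sqrt2\,\zeta\,\delta^2\,\Theta'(\omega)=\pi,\qquad\text{so that}\qquad\zeta\asymp M^{-7}.
\tag{10}
$$
Set $c_y=1$ for each relay. For $x\in\{u,v\}$, set
$$c_x=\frac{\zeta\sqrt l}{\sum_i\Gamma_\omega(\bar x,\bar y_i)}.$$
By (6), the denominator is at least $1/M$. Hence $0<c_x=O(M^{-11/2})$.

Define a symmetric matrix $T$, indexed by the sites of the chain, by
$$T_{xy}=-c_xc_y\Gamma_\omega(\bar x,\bar y)\qquad(x\ne y).$$
Set $T_{uu}=T_{vv}=0$, and choose the other diagonal entries so that the relay block has zero row sums. These entries have modulus at most $\sqrt M$. Write $T=T_0+T_1$, where $T_0$ is the relay block padded with zeros. Then $\|T_1\|=O(M^{-11/2})$.

The relay block is a signed Laplacian whose weights satisfy (6). A path on $l\geq2$ nodes has spectral gap at least $4/l^2$, and the Laplacian of the complete graph has norm $l$. On relay vectors of mean zero, $T_0$ is therefore bounded below by
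$$\frac2M\cdot\frac4{l^2}-4lM^{-5}\ge M^{-3}.$$
Write $\mathbf b_x$ for the coordinate vector of site $x$, and let $\chi=l^{-1/2}\sum_i\mathbf b_{y_i}$. It follows, also when $l=1$, that
$$\ker T_0=\operatorname{span}\{\mathbf b_u,\chi,\mathbf b_v\},\qquad\|T_0^\dagger\|\le M^3.$$
Let $\Pi$ be the orthogonal projection onto this kernel. By the choice of $c_u$ and $c_v$, in the displayed basis,
$$
\Pi T_1\Pi=-\zeta\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}+O(M^{-11}).
$$
The leading term has eigenvalues $i\sqrt2\zeta$ for $i\in\{-1,0,1\}$, with unit eigenvectors
$$
w_0=\frac{\mathbf b_u-\mathbf b_v}{\sqrt2},\qquad w_{\pm1}=\frac{\mathbf b_u+\mathbf b_v}2\mp\frac\chi{\sqrt2}.
$$
Put $\tilde w_i=w_i-T_0^\dagger T_1w_i$. Then $\|\tilde w_i-w_i\|=O(M^{-5/2})$, and
$$
(T-i\sqrt2\zeta)\tilde w_i=(\Pi T_1-i\sqrt2\zeta)w_i-(T_1-i\sqrt2\zeta)T_0^\dagger T_1w_i=O(M^{-8}).
\tag{11}
$$

**Step 4: The resistances.** Take $L_x$ and $\phi_x$ from Lemma B.1, applied to $Z_x$. Write $\phi_x(q_x)=\varsigma_x\beta_x$, where $\varsigma_x\in\{-1,1\}$ and $\beta_x=\Omega(1)$ is positive. We identify $\mathbf b_x$ with the vector $\varsigma_x\phi_x\in\mathbb R^{\mathcal V}$. These vectors are orthonormal. For each chain, choose $\nu\in\{0,1\}$ with
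$$
(-1)^{\nu+1}=\varsigma_u\varsigma_v .
\tag{12}
$$
Extending all matrices by zero, define
$$
K=K_U+\sum_x(\omega_x+\gamma_x)L_x+\delta\sum_x\frac{c_x}{\beta_x}(e_{q_x}-e_{\bar x})(e_{q_x}-e_{\bar x})^\top .
$$
The corrections $\gamma_x=O(\delta)$ are specified in (13) below. The matrix $K$ is a Laplacian of $\mathcal G$ with nonnegative weights, and it isolates the endpoints of all unused terminal pairs.

Let $K_0=K_U+\sum_x\omega_xL_x$. The trees are disjoint and the edges $q_x\bar x$ form a matching, so $\|K-K_0\|=O(\delta)$ and $\|K\|=O(1)$. Split $\mathbb R^{\mathcal V}$ into $\operatorname{span}\{\mathbf b_x\}$ and its orthogonal complement. Both subspaces are invariant under $K_0$. The restriction $N_0$ of $K_0$ to the complement has spectrum in $\{0\}\cup[4,\infty)$. In this decomposition,
$$
K=\begin{pmatrix}A&\delta B^\top\\ \delta B&N\end{pmatrix},\qquad N=N_0+O(\delta),
$$
where $A$ is diagonal and
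$$
A_{xx}=\omega_x+\gamma_x+\delta c_x\beta_x,\qquad B\mathbf b_x=c_x(e_{q_x}-\beta_x\mathbf b_x-e_{\bar x}).
$$
The columns of $B$ have disjoint supports, so $\|B\|\le\sqrt2$.

For $\omega\in[1,2]$, let $\Sigma(\omega)=B^\top(N_0-\omega)^{-1}B$. This matrix has norm at most $2$ and does not depend on the corrections $\gamma_x$. Since $N_0$ acts separately on the backbone and on each tree,
$$\Sigma(\omega)_{xy}=c_xc_y\Gamma_\omega(\bar x,\bar y)\qquad(x\ne y).$$
For each site $x$, using the values $\omega,T,\zeta,\nu$ of its own chain, choose $\gamma_x$ so that
$$
A_{xx}=\omega+\delta^2\big(\Sigma(\omega)_{xx}+T_{xx}+\nu\sqrt2\zeta\big).
\tag{13}
$$
Then $\gamma_x=O(\delta)$, as required, and $A_{xx}=\omega_x+O(\delta^2\sqrt M)$. For a chain with carrier $\omega$, the block of $A-\delta^2\Sigma(\omega)$ on that chain is exactly
$$
\omega I+\delta^2\big(T+\nu\sqrt2\zeta I\big).
\tag{14}
$$

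**Step 5: Approximate eigenvectors.** Fix a chain and $i\in\{-1,0,1\}$. Put
$$\lambda_i=\omega+\delta^2(i+\nu)\sqrt2\zeta,\qquad \Xi=A-\delta^2\Sigma(\omega)-\lambda_i.$$
Extend $\tilde w_i$ by zero to the other chains. The vector $\Xi\tilde w_i$ has three parts.

- On the chain itself, it is $O(\delta^2M^{-8})$, by (11) and (14).
- On other chains with the same carrier, it is $O(\delta^2M^{-8})$, by the crosstalk bound and $c_x\le1$.
- On chains with other carriers, it is a vector $z$ with $\|z\|=O(\delta^2)$.

On the last set of sites, $|A_{yy}-\lambda_i|\ge M^{-17}/2$. Let $w'$ be the vector supported there with $(A-\lambda_i)w'=-z$. Then $\|w'\|=O(\delta^2M^{17})=O(M^{-9})$. Adding $w'$ cancels $z$ and introduces only the term $-\delta^2\Sigma(\omega)w'$. Thus $\hat w_i=\tilde w_i+w'$ satisfies $\Xi\hat w_i=O(\delta^2M^{-8})$.

Now set
$$\psi_i=\hat w_i-\delta(N-\lambda_i)^{-1}B\hat w_i.$$
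The second block of $(K-\lambda_i)\psi_i$ vanishes. Since $(N-\lambda_i)^{-1}=(N_0-\omega)^{-1}+O(\delta)$, the first block equals $\Xi\hat w_i+O(\delta^3)$. We obtain
$$
\|(K-\lambda_i)\psi_i\|=O(M^{-34})=O\Big(\frac1{\tau M}\Big),\qquad\|\psi_i-w_i\|=O(M^{-5/2}).
\tag{15}
$$

**Step 6: The swap.** By (10) and Taylor's theorem,
$$\Theta(\lambda_i)=\Theta(\omega)+(i+\nu)\pi+O(1/\tau).$$
Recall that $\Theta(\omega)\in2\pi\mathbb Z$. With $J=f_t(L)$, equations (7), (8) and (15) give
$$
Jw_i=(-1)^{i+\nu}w_i+O(1/M).
$$
The vectors $\mathbf b_u$ and $\mathbf b_v$ equal $\frac12(w_1+w_{-1})\pm w_0/\sqrt2$, respectively. Hence $J\mathbf b_u=(-1)^{\nu+1}\mathbf b_v+O(1/M)$, and (12) yields $J\phi_u=\phi_v+O(1/M)$. By Lemma B.1,
$$
\|Je_u-e_v\|\le(\|J\|+1)\frac\eta4+O(1/M)\le\eta .
$$
The same argument applies with $u$ and $v$ exchanged. Since $J$ is symmetric, these are the required bounds on its rows. They hold for every retained chain, and Steps 1 and 2 give the claimed number of chains. ∎

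### C.4 Proof of Theorem 3.4

The upper bound is trivial when $k>\log n$. Otherwise, apply Theorem 3.1 with $p\le k\Delta n$ and $\kappa=2kt$. Since $k\le\log n\le t$, we have $\log(200\kappa\log n)=O(\log t)$.

For the lower bound, take $\eta=1/6$. A random pairing has $O(1)$ pairs within distance $R_0$ in expectation. By Markov's inequality, it satisfies the hypothesis of Theorem 3.3 with probability $1-O(1/n)$.

In each phase, apply Appendix C.3 to the set $\mathcal T'$ of terminal pairs not yet served. Stop after $\min\{k,\lfloor\log n\rfloor\}$ phases, or once half of $\mathcal T$ has been served. Give any remaining phases zero resistances. This serves $\Omega(n\min\{1,k\log t/\log n\})$ pairs.

Write $J_i=f_t(L_i)$, and suppose that $\{u,v\}$ is served in phase $i$. Both nodes are isolated in every other phase, so
$$
e_u^\top J_k\cdots J_1-e_v^\top=(e_u^\top J_i-e_v^\top)\,J_{i-1}\cdots J_1 .
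$$
This row has norm at most $\eta(1+1/\log n)^{\log n}<1/2$. The summand of $u$ in (1) is therefore at least $3/4$. ∎

### C.5 Proof of Proposition 3.5

Put weight $1$ on the edges of a matching and weight $0$ elsewhere. The Laplacian has eigenvalues in $\{0,2\}$, and $I-L$ is the permutation matrix that swaps the matched nodes. By (3), $f_1(L)=f_2(L)=I-L$. Starting from zero velocity, two steps thus perform the swap and end with $V_2=H_2-H_1=0$. Repeat this for each round of a routing of $\sigma$. ∎

## D Limitations

Corollary 3.2 concerns layers whose one-step Jacobian is constant in time. It does not cover general nonlinear trajectories of STORM, along which state-dependent forcing or damping can act like changing resistances. It also concerns random pairings, and structured tasks may be much easier.

The constructions prove that suitable resistances exist. They do not show that training finds them, or that a small edge network represents them. The constants and the exponent $34$ are not optimized, so the results are asymptotic and do not predict performance at benchmark sizes.
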